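\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\KL}{{\rm KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cS}{{\cal S}}
\newcommand{\FP}{{\rm FP}}
\newcommand{\TP}{{\rm TP}}
\newcommand{\FDP}{{\rm FDP}}
\newcommand{\lfdr}{{\rm lfdr}}
\newcommand{\head}[1]{\medskip\noindent{\sf #1}}
\let\hat\widehat
\let\tilde\widetilde

\begin{document}
\title{How much correlation can be shared?\\ Optimal detection of differential expression\\ from logarithmically many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlation between genes can sharpen tests of differential expression, but it has to be learned from few samples. We determine how much of it can be used when there are $m$ genes and $n\sim\lambda\log m$ Gaussian samples. For a well-conditioned correlation matrix $\Sigma$ that is approximately block diagonal in an unknown order, an explicit formula defines a pruned matrix $\Sigma^\lambda$. We show that $\Sigma^\lambda$ can be estimated, and that the deleted entries are asymptotically invisible. This gives the exact Frobenius risk for estimating $\Sigma$ and the sharp sample size at which correlation begins to help. When the clusters of $\Sigma^\lambda$ stay small, it also gives the exact optimal power at every false discovery level. A data-driven procedure based on correlation neighborhoods comes arbitrarily close to this power.
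\end{abstract}

\section{Introduction}

Suppose that $m$ genes are measured in $n$ samples, and that we want to list the differentially expressed genes while limiting the proportion of false discoveries. The usual approach ranks each gene by its own t-statistic. Tibshirani and Wasserman (2006) proposed letting a gene borrow evidence from the genes most correlated with it. They argued that this improves power when the null genes are nearly uncorrelated and $n>C\log m$, with $C$ so large that every sample correlation is accurate. Their work raises three questions. How many samples are needed before correlation helps at all? Which correlations can be used? And what is the most power that any method can get from them?

When the joint distribution is known, the best rule thresholds the posterior null probability given all the statistics (Sun and Cai 2009; Xie et al.\ 2011; Heller and Rosset 2021). Karmakar et al.\ (2022) study the same rule on known neighborhoods. For an unknown sparse correlation matrix, the estimation rates are governed by $(\log m)/n$ (Bickel and Levina 2008; Cai and Zhou 2012). They give no consistency when $n$ is proportional to $\log m$.

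We answer the three questions in that regime, allowing correlation among null and non-null genes alike. Each pair of genes has a number $s_{ij}$, computed from $\Sigma$, and their correlation is usable when $ns_{ij}>\log m$. The usable correlations can be learned. The others are of no help, even to a statistician who knows $\Sigma$ and all the effects up to the labeling of the genes.

For example, let the genes form independent pathways of size 50, with correlation $0.3$ inside each pathway, and let the effects be drawn independently. The critical sample size is about $6.66\log m$. Below it, no procedure asymptotically improves on the best rule based on single t-statistics. Above it, one can do as well as if $\Sigma$ were known. A single correlation of $0.3$ does not stand out from the spurious ones until about $21.2\log m$.

The closest earlier work is Wang and Hu (2026), who match a fixed number of shuffled views of i.i.d.\ objects with a known law; see also Wee et al.\ (2026). They show that the quantity we call $s_{ij}$ decides which pairs of views can be matched, and our estimator is a plug-in form of their partition test. The quantity and its clusters go back to Narayanan (1991) and Chan et al.\ (2015, 2016). Our problem differs in two ways. First, $\Sigma$ is unknown, need not repeat any pattern, and may connect all the genes. Second, the impossibility of recovering links does not bound power, because a procedure could average over many candidate links. Recovery arguments work with divergences on the scale $m\log m$, whereas the null indicators carry only $O(m)$ information. We need a divergence of $o(m)$, and Lemma 3 supplies it.

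Section 2 defines the usable correlation and the procedure, and Section 3 gives examples. Section 4 contains the theorems and their proofs. Section 5 discusses computation and the limits of the results.

\section{Usable correlation}

After an orthogonal transformation of the samples, a one-sample or two-sample Gaussian experiment gives an $n\times m$ matrix $Y$ with independent rows. The first row is $Z\sim N(\theta,\Sigma)$, and the other $n-1$ rows, the residuals, are $N(0,\Sigma)$. Gene $i$ is null if $\theta_i=0$, and we put $\eta_i=1\{\theta_i\ne0\}$. We take $\Sigma$ to be a correlation matrix. This loses nothing, since our procedure uses only the t-statistics $T_i$ and the residual sample correlations $\hat R_{ij}$.

For a set $S$ of genes and a partition $\kappa$ of $S$, define
\[
h(S)=-\tfrac12\log\det\Sigma_S,\qquad I(\kappa)=h(S)-\sum_{A\in\kappa}h(A).
\]
Thus $I(\kappa)$ is the information lost per sample by treating the parts as independent. The {\em shared information} of $S$, and its best value for a pair of genes, are
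\begin{equation}
J(S)=\min_{|\kappa|\ge2}\frac{I(\kappa)}{|\kappa|-1},\qquad s_{ij}=\max_{S\ni i,j}J(S).
\end{equation}
The {\em usable correlation matrix} $\Sigma^\lambda$ has unit diagonal and
\begin{equation}
\Sigma^\lambda_{ij}=\Sigma_{ij}\,1\{\lambda s_{ij}>1\},\qquad i\ne j.
\end{equation}
By Lemma 1 below, the condition $\lambda s_{ij}>1$ divides the genes into equivalence classes, which we call {\em clusters}.

To estimate $\Sigma^\lambda$, compute $\hat I$ and $\hat J$ with $\hat R$ in place of $\Sigma$. {\em Accept} a set $S$ if
\begin{equation}\label{accept}
2\le|S|\le\lceil\sqrt{\log n}\,\rceil\qquad\mbox{and}\qquad n\hat J(S)\ge(1+n^{-1/4})\log m .
\end{equation}
Let $\hat\Sigma_{ij}=\hat R_{ij}$ if $i=j$ or if some accepted set contains both genes, and let $\hat\Sigma_{ij}=0$ otherwise.

We next describe the benchmark for testing. A {\em record} is a pair $(R,\vartheta)$, consisting of a correlation matrix and an effect vector of the same finite size. Its first coordinate is the gene being tested. Given a law $G$ on records, draw $(R,\vartheta)\sim G$ and $z\sim N(\vartheta,R)$. A {\em rule} is a function $\psi(R,z)\in[0,1]$. Put
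\begin{align*}
\cR(G)&=\big\{\big(\E\,\psi1\{\vartheta_1=0\},\ \E\,\psi1\{\vartheta_1\ne0\}\big):\ \psi\mbox{ a rule}\big\},\\
\beta(G,\alpha)&=\max\{y:\ (x,y)\in\cR(G),\ x\le\alpha(x+y)\}.
\end{align*}
The set $\cR(G)$ is convex and compact. The value $\beta(G,\alpha)$ is the largest number of true discoveries per gene at level $\alpha\in(0,1)$. It is attained by thresholding $\lfdr(R,z)=\Prob(\vartheta_1=0\mid R,z)$.

The procedure has two integer tuning parameters, $d$ and $\Lambda$. Distances between pairs $(R,z)$ are Euclidean, truncated at 1, and equal 1 when the sizes differ.
\begin{enumerate}
\item For each gene $i$, draw $\tau_i$ uniformly from $(1/(2d),1/d)$. Let $\hat N(i)$ be the genes within $d$ steps of $i$ in the graph $\{|\hat\Sigma_{jk}|>\tau_i\}$. List $i$ first and the others in random order, and put $v_i=(\hat\Sigma_{\hat N(i)},T_{\hat N(i)})$.
\item Choose $\hat G$ to minimize, within $1/m$, the bounded Lipschitz distance between the law of $(R,z)$ and the empirical law of the $v_i$.
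\item Let $\chi=(1-\Lambda|\vartheta_1|)_+$. Among $\Lambda$-Lipschitz rules, let $\hat\psi$ maximize $\E_{\hat G}\psi(1-\chi)$ subject to $\E_{\hat G}\psi\chi\le\alpha\E_{\hat G}\psi$ and $\E_{\hat G}\psi\ge1/\Lambda$. If there is no such rule, put $\hat\psi=0$.
\item Call the genes significant independently, with probabilities $\hat\psi(v_i)$.
\end{enumerate}

\section{Examples}

{\em Pathways.} Let the genes form independent groups of size $k$ with common correlation $\rho\in(0,1)$. A subset of $j$ genes from one group has $h=h_j$, where
\[
h_j=-\tfrac12\big\{(j-1)\log(1-\rho)+\log(1+(j-1)\rho)\big\}.
\]
Since $h_j$ is convex and $h_1=0$, the ratio $h_j/(j-1)$ increases. Hence $s_{ij}=h_k/(k-1)$ within a group, and $s_{ij}=0$ between groups. This gives the numbers in the introduction.

Suppose instead, in the spirit of Tibshirani and Wasserman, that only the non-null genes form such groups. Let them make up a fixed fraction of all genes and have a fixed common effect, and let the null genes be independent. If $\lambda h_k>k-1$, the size of a gene's cluster reveals its status, so almost all non-null genes can be found with almost no errors. If $\lambda h_k<k-1$, the Corollary below shows that correlation gives no gain.

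\medskip\noindent{\em Chains.} Let the genes form a Gaussian Markov chain in an unknown order, with link correlations $\rho_l$ bounded away from $\pm1$. Then $s_{ij}$ is the minimum of $-\frac12\log(1-\rho_l^2)$ over the links between $i$ and $j$. For the upper bound, split any set at the weakest of these links. For the lower bound, take $S$ to be the interval from $i$ to $j$, order the parts of $\kappa$ so that each adjoins an earlier one, and use the chain rule. The clusters are therefore the stretches between weak links. They can be small although the network is connected.

\section{Asymptotic Analysis}

We let $m\to\infty$, with $n$, $\theta$ and $\Sigma$ depending on $m$. Write $\|\cdot\|$ for the Frobenius norm. For a partition $\pi$, let $\Sigma[\pi]$ be $\Sigma$ with the entries between different parts set to zero. The constants $L$ and $a>0$ below are fixed.

\head{Assumption (A1):} $n/\log m\to\lambda\in(0,\infty)$, the eigenvalues of $\Sigma$ lie in $[1/L,L]$, and $|\theta_i|\le L$ for all $i$.

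\head{Assumption (A2):} For every $K\ge1$ there is a partition $\cB_K$ into blocks of at most $K$ genes with $\|\Sigma-\Sigma[\cB_K]\|^2\le LmK^{-a}$.

\head{Assumption (A3):} $\lim_{\delta\downarrow0}\limsup_m m^{-1}\|\Sigma^{\lambda+\delta}-\Sigma^{\lambda-\delta}\|^2=0$.

\medskip
Bounded $\theta_i$ is the range in which a t-test has nontrivial power. The partitions in (A2) are unknown. That assumption covers bounded pathways, chains, banded matrices, and lattice fields with exponentially decaying correlations, with no need for stationarity. Assumption (A3) says that $\lambda$ is not a critical value. Along any subsequence on which the measures $m^{-1}\sum_{i\ne j}\Sigma_{ij}^2\delta_{s_{ij}}$ converge, it fails for at most countably many $\lambda$.

An estimator or testing procedure is {\em equivariant} if relabeling the genes relabels its output, in distribution. Apart from this it may be designed with full knowledge of $\theta$ and $\Sigma$. Let $\bar P_{\theta,\Sigma}$ be the law of $(Y,\eta)$ after a uniformly random relabeling of the genes.

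\head{THEOREM 1.} Assume (A1)--(A3). Then $\E\|\hat\Sigma-\Sigma^\lambda\|^2=o(m)$.

\head{THEOREM 2.} Assume (A1)--(A3). There are correlation matrices $\Sigma^\circ$ such that
\[
\|\Sigma^\circ-\Sigma^\lambda\|^2=o(m)\qquad\mbox{and}\qquad\KL(\bar P_{\theta,\Sigma}\,\|\,\bar P_{\theta,\Sigma^\circ})=o(m).
\]
Moreover, the infimum of $\E\|\tilde\Sigma-\Sigma\|^2$ over equivariant estimators is $\|\Sigma-\Sigma^\lambda\|^2+o(m)$, and $\hat\Sigma$ attains it up to $o(m)$.

\medskip
Let $\FP$ and $\TP$ be the numbers of false and true discoveries, and let $\FDP=\FP/\max(1,\FP+\TP)$. Define $N(i)$ as in step 1, with $\Sigma^\lambda$ in place of $\hat\Sigma$. Let $G_d$ be the weak limit of the law of $(\Sigma_{N(i)},\theta_{N(i)})$ for a uniformly random gene $i$. These records lie in a compact set, so the limits always exist along a subsequence. We assume that they exist.

\head{THEOREM 3.} Assume (A1)--(A3). For all $d$ and $\Lambda$, the procedure of Section 2 has $\FDP\le\alpha+o_P(1)$. Given $d$ and $\epsilon>0$, for all large enough $\Lambda$ it has $\TP/m\ge\beta(G_d,\alpha)-\epsilon$ with probability tending to one.

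\medskip
For the matching upper bound we need the clusters to stay small. The {\em cluster record} of a gene is $(\Sigma_S,\theta_S)$, where $S$ is its cluster, listed with that gene first and the others in random order.

\head{Assumption (A4):} There is a law $G$ on records with the following property. The cluster record of a random gene can be coupled with a draw from $G$ so that, with probability tending to one, the two have the same size and the same null coordinates, the effects differ by $o(1)$, and the matrices differ by $o(n^{-2})$.

\medskip
The rate is mild because $n$ is of order $\log m$. For instance, (A4) holds almost surely if the clusters with their effects are i.i.d.\ with finite mean size. Indeed, for each size there are only $m^{o(1)}$ cells of mesh $n^{-3}$, so their empirical frequencies converge in total variation.

\head{THEOREM 4.} Assume (A1)--(A4). For every equivariant procedure, the distance from $(\FP/m,\TP/m)$ to $\cR(G)$ tends to zero in probability. In particular,
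\[
\FDP\le\alpha+o_P(1)\qquad\mbox{implies}\qquad\TP/m\le\beta(G,\alpha)+o_P(1).
\]
The procedure of Section 2 comes within any $\epsilon>0$ of this bound when $d$, and then $\Lambda$, are large enough.

\medskip
A law $G_0$ on the line can be viewed as a law on records of size one. Then $\beta(G_0,\alpha)$ is the power of the best rule based on single t-statistics. Call gene $i$ {\em isolated} if $\lambda\max_{j\ne i}s_{ij}\le1$.

\head{COROLLARY.} Assume (A1)--(A3). Suppose that the empirical law of the $\theta_i$ tends to $G_0$ and that the null proportion tends to $G_0(\{0\})$.
\begin{enumerate}
\item[(a)] If all but $o(m)$ genes are isolated, then every equivariant procedure with $\FDP\le\alpha+o_P(1)$ has $\TP/m\le\beta(G_0,\alpha)+o_P(1)$.
\item[(b)] Suppose that the $\theta_i$ are drawn independently from $G_0$, that $\alpha<G_0(\{0\})$, and that $\beta(G_0,\alpha)>0$. If the fraction of non-isolated genes is bounded away from zero, then $\beta(G_d,\alpha)>\beta(G_0,\alpha)$ for all large $d$.
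\end{enumerate}

In the proofs, $c$ and $C$ are positive constants depending only on $L$, $a$ and $\lambda$. A constant $c'$ may also depend on other fixed parameters. Inequalities are asserted for all large $m$.

\subsection{The Oracle Matrix}

The quantity $I(\kappa)$ is the divergence of $N(0,\Sigma_S)$ from $N(0,\Sigma_S[\kappa])$. It can therefore only decrease when the parts are replaced by subsets. Both matrices have eigenvalues in $[1/L,L]$, so
\begin{equation}\label{frob}
c\|\Sigma_S-\Sigma_S[\kappa]\|^2\le I(\kappa)\le C\|\Sigma_S-\Sigma_S[\kappa]\|^2.
\end{equation}
Applying this to partitions with two parts gives
\begin{equation}\label{conn}
J(S)\ge1/(2\lambda)\quad\Longrightarrow\quad S\mbox{ is connected by entries with }|\Sigma_{ij}|\ge c/|S|.
\end{equation}
For a partition $\pi$ put
\[
H(\pi)=\sum_{S\in\pi}h(S),\qquad F_t(\pi)=tH(\pi)+|\pi|,
\]
and write $\wedge$ for the common refinement. By (\ref{frob}), if $\sigma$ refines $\pi$ then $H(\pi)-H(\sigma)$ is within constant factors of $\|\Sigma[\pi]-\Sigma[\sigma]\|^2$. In particular $0\le H\le Cm$, and for $t\le2\lambda$,
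\begin{equation}\label{cut}
F_t(\pi\wedge\cB_K)\ge F_t(\pi)-CmK^{-a}.
\end{equation}
The first lemma is known (Narayanan 1991; Chan et al.\ 2016). We include its short proof.

\head{LEMMA 1.} Let $\pi$ maximize $F_t$ over the partitions of a set $V$ of genes. Then
\begin{enumerate}
\item[(i)] every part $S$ with $|S|\ge2$ has $tJ(S)\ge1$;
\item[(ii)] the partition $\kappa$ that $\pi$ induces on any subset of $V$ has $tI(\kappa)\le|\kappa|-1$.
\end{enumerate}
The condition $ts_{ij}>1$ defines a partition $\pi^t$ of all the genes, and $\pi^t$ maximizes $F_t$.

\head{PROOF of Lemma 1.} Splitting a part cannot increase $F_t$, which gives (i). Merging the parts that meet the subset cannot increase $F_t$ either, and shrinking them to the subset decreases $I$. This gives (ii).

Now choose $t'<t$ so that no $s_{ij}$ lies in $(1/t,1/t']$. By (i) and (ii), two genes share a part of a maximizer of $F_{t'}$ exactly when $ts_{ij}>1$. Let $t'\uparrow t$. $\blacksquare$

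\head{LEMMA 2.} If $F_\lambda(\sigma)\ge F_\lambda(\pi^\lambda)-D$ and $0<\delta<\lambda$, then
\[
\|\Sigma[\sigma]-\Sigma^\lambda\|^2\le C\big(D/\delta+\|\Sigma^{\lambda+\delta}-\Sigma^{\lambda-\delta}\|^2\big).
\]
Hence, under (A3), $D\le\epsilon m$ implies $\limsup m^{-1}\|\Sigma[\sigma]-\Sigma^\lambda\|^2\le\omega(\epsilon)$, where $\omega(\epsilon)\to0$ as $\epsilon\to0$.

\head{PROOF of Lemma 2.} Let $\pi^\pm=\pi^{\lambda\pm\delta}$ and $\sigma'=\sigma\wedge\pi^+$. Summing Lemma 1(ii) over the parts of $\sigma$ gives $(\lambda+\delta)\{H(\sigma)-H(\sigma')\}\le|\sigma'|-|\sigma|$. Therefore
\[
D\ge F_\lambda(\sigma')-F_\lambda(\sigma)\ge\delta\{H(\sigma)-H(\sigma')\}\ge0.
\]
It follows that
\[
\delta H(\sigma')=F_\lambda(\sigma')-F_{\lambda-\delta}(\sigma')\ge F_\lambda(\pi^-)-D-F_{\lambda-\delta}(\pi^-)=\delta H(\pi^-)-D.
\]
Thus $H(\sigma)-H(\sigma')\le D/\delta$ and $H(\pi^+)-H(\sigma')\le H(\pi^+)-H(\pi^-)+D/\delta$. Convert these to Frobenius bounds, and use the triangle inequality along $\sigma,\sigma',\pi^+,\pi^\lambda$. For the last claim take $\delta=\sqrt\epsilon$. $\blacksquare$

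\subsection{Relationship Between $\hat\Sigma$ and the Oracle}

\head{PROOF of Theorem 1.} Let $K=\lceil\sqrt{\log n}\,\rceil$ and $\nu=n-1$. Join two genes if $|\Sigma_{ij}|>1/n$. Each row of $\Sigma$ has squared norm at most $L^2$, so the degrees are at most $L^2n^2$. The number of sets of at most $K$ genes that induce $r$ components is therefore at most $m^re^{CK\log n}$.

Let $S$ be such a set with $r\ge2$, and let $\kappa$ be its partition into components. Suppose first that the components are independent. Then $e^{-2\hat I(\kappa)}$ is Wilks' statistic. It is distributed as a product of at most $K$ independent ${\rm Beta}(p,q)$ variables with $(\nu-K+1)/2\le p\le\nu/2$ and $q\le K/2$ (Anderson 2003, Section 9.3). For $x=\nu/2-K$, the moment of order $-x$ of each factor is at most $\{p/(p-x)\}^{\lceil q\rceil}\le n^K$. Hence
\[
\E e^{(\nu-2K)\hat I(\kappa)}\le n^{K^2}.
\]
In general $(1-\epsilon)\Sigma_S[\kappa]\preceq\Sigma_S\preceq(1+\epsilon)\Sigma_S[\kappa]$ with $\epsilon=LK/n$. So the density of the residuals on $S$ is at most $e^{CK^2}$ times their density under the covariance $(1+\epsilon)\Sigma_S[\kappa]$. By Markov's inequality and (\ref{accept}),
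\[
\Prob(S\mbox{ is accepted})\le e^{CK^2\log n}\,m^{-(r-1)}e^{-cn^{3/4}}.
\]

Call a set of at most $K$ genes {\em exceptional} if it is disconnected and accepted, or if it is connected and contains a pair with $|\hat R_{ij}-\Sigma_{ij}|>n^{-1/4}$. By Bernstein's inequality, a given pair has so large an error with probability at most $e^{-c\sqrt n}$. The expected number of exceptional sets is thus at most $me^{-c\sqrt n}$. The entries that they cover contribute $o(m)$ to the risk, and we ignore these entries from now on. On the other connected sets, $|\hat J-J|\le CK^2n^{-1/4}=o(1)$.

Fix $\delta\in(0,\lambda)$. Every retained pair lies in a set $S$ with $|S|\le K$ and $(\lambda+\delta)J(S)>1$. It therefore lies in one part of $\pi^{\lambda+\delta}$. By (\ref{conn}), each gene belongs to at most $(CK^2)^K=n^{o(1)}$ such pairs. So the squared sampling errors of the retained entries sum to at most $mn^{-1/2+o(1)}$.

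Conversely, let $\sigma$ maximize $F_{\lambda-\delta}$ inside each block of $\cB_K$. By Lemma 1(i) and (\ref{conn}), every non-exceptional part of $\sigma$ with at least two genes is accepted. Combining the two directions,
\[
\E\|\hat\Sigma-\Sigma^\lambda\|^2\le2\|\Sigma^{\lambda+\delta}-\Sigma^\lambda\|^2+\|\Sigma[\sigma]-\Sigma^\lambda\|^2+o(m).
\]
By (\ref{cut}), $F_\lambda(\sigma)\ge F_{\lambda-\delta}(\pi^\lambda\wedge\cB_K)\ge F_\lambda(\pi^\lambda)-C\delta m-o(m)$. Apply Lemma 2 and (A3), and let $\delta\downarrow0$. $\blacksquare$

\subsection{A Shuffling Lemma}

The next lemma says that shuffling hides dependence that is too weak to locate. It does not require normality. It is in the spirit of the soft covering lemma of Wyner (1975). Han and Niles-Weed (2024) prove approximate independence for shuffled variables that are independent but have different laws; here the variables are dependent.

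Consider at most $m$ independent blocks, each made of at most $K_1$ random elements called {\em units}. At most one unit in each block is {\em fixed}, and the others are {\em free}. The free units fall into at most $M$ classes, and the units in a class have the same marginal law. To {\em shuffle} is to permute each class uniformly at random.

Let $Q$ be the product of the marginal laws of all the units. For a set $U$ of units in one block, let $\ell_U$ be the density of their joint law with respect to $Q$. Write $\ell_b$ for the density of the whole block $b$.

\head{LEMMA 3.} Suppose that $K_1$, $M$ and $\max_b\E(\log\ell_b)^2$ are at most $m^{o(1)}$. Fix $\gamma\in(0,1/2)$, and suppose that for each block $b$ the event
\[
E_b=\big\{\ell_U\le m^{(1-2\gamma)(|U|-1)}\mbox{ for every nonempty set $U$ of units in }b\big\}
\]
has probability at least $1-m^{-\gamma}$. Then the shuffled law has divergence at most $m^{1-\gamma/2+o(1)}$ from $Q$.

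\head{PROOF of Lemma 3.} Call block $b$ typical if $E_b$ occurs, and condition on which blocks are typical. Divergence is convex. Also $Q$ is invariant under shuffling, so further shuffling can only reduce the divergence from $Q$. It is thus enough to bound the average conditional divergence when only the typical blocks are shuffled. By Cauchy--Schwarz, the other blocks contribute on average
\[
\sum_b\big\{\E(\log\ell_b;E_b^c)-\Prob(E_b^c)\log\Prob(E_b^c)\big\}\le m^{1-\gamma/2+o(1)}.
\]

Number the typical blocks $1,\dots,B$. They are conditionally independent, with densities $g_b=\ell_b1_{E_b}/\Prob(E_b)$. Integrating out the other units shows that any set $U$ of units in one block has conditional density at most
\begin{equation}\label{marg}
(1-m^{-\gamma})^{-1}m^{(1-2\gamma)(|U|-1)}.
\end{equation}

We add the blocks one at a time. Let $p_b$ be the density of blocks $b,\dots,B$ after they are shuffled among themselves, with $p_{B+1}=1$. Put $D_b=\E_Q(p_b\log p_b)$. Shuffling $g_bp_{b+1}$ produces $p_b$, and $\log p_b$ is invariant under this shuffle. Hence, by Jensen's inequality,
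\begin{equation}\label{cavity}
D_b-D_{b+1}=\E_Q\Big(g_bp_{b+1}\log\frac{p_b}{p_{b+1}}\Big)\le\log\E_Q(g_bp_b).
\end{equation}
Now $g_b$ is a probability density that involves only the positions of block $b$. So $\E_Q(g_bp_b)$ is at most the supremum of the marginal density of $p_b$ on those positions.

To bound this marginal, fill the positions in turn, starting with the fixed unit if there is one. Each free position receives a uniformly chosen unused unit of its class from blocks $b,\dots,B$. Let $N$ count the positions whose unit comes from a block that has already supplied one. Given the choices, (\ref{marg}) and independence bound the density by $(1-m^{-\gamma})^{-K_1}m^{(1-2\gamma)N}$. Therefore
\[
D_b-D_{b+1}\le2K_1m^{-\gamma}+\log\E\,m^{(1-2\gamma)N}.
\]

Suppose that every class represented in block $b$ has at least $m^{1-\gamma}$ members in blocks $b,\dots,B$. Then each position adds to $N$ with conditional probability at most $2K_1^2m^{\gamma-1}$, and so
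\[
\log\E\,m^{(1-2\gamma)N}\le K_1\log(1+2K_1^2m^{-\gamma})\le2K_1^3m^{-\gamma}.
\]
The supposition fails for at most $Mm^{1-\gamma}$ values of $b$. For those we use $N\le K_1$, which gives the bound $K_1\log m$. Summing over $b$ yields $D_1\le m^{1-\gamma+o(1)}$. $\blacksquare$

\subsection{The Remaining Correlation Is Invisible}

\head{PROOF of Theorem 2.} Fix $\delta\in(0,\lambda)$ and an integer $K_0$. Let $K_1=\lceil n^{3/a}\rceil$ and $\cB=\cB_{K_1}$.

\medskip\noindent{\em Step 1: choosing the units.} Put $w(S)=(1-|S|/K_0)_+$. Among the refinements of $\cB$, let $\pi_0$ maximize
\[
(\lambda+\delta)H(\pi)+\sum_{S\in\pi}w(S),
\]
with as few parts as possible. Merging two parts of size at least $K_0$ cannot lower this criterion, so each block has at most one such part. We call it fixed, and call the smaller parts free.

Merging $r$ parts lowers $\sum w(S)$ by at most $r-1$, because $x\mapsto\min(x,1)$ is subadditive. Hence any collection $\kappa$ of $r$ parts in one block satisfies
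\begin{equation}\label{margin}
(\lambda+\delta)I(\kappa)\le r-1.
\end{equation}
For every partition, $|\pi|-m/K_0\le\sum w(S)\le|\pi|$. Comparing $\pi_0$ with $\pi^\lambda\wedge\cB$ and using (\ref{cut}) gives
\begin{equation}\label{near}
F_\lambda(\pi_0)\ge F_\lambda(\pi^\lambda)-C\delta m-m/K_0-o(m).
\end{equation}

\medskip\noindent{\em Step 2: rounding.} Inside each free part, round the off-diagonal entries of $\Sigma[\cB]$ and the entries of $\theta$ to a grid of mesh $n^{-2}$. The offset of the grid is arbitrary. Call the results $\Sigma'$ and $\theta'$, and put $\Sigma^\circ=\Sigma'[\pi_0]$. Both matrices have eigenvalues in $[1/(2L),2L]$, and
\begin{equation}\label{round}
\|\Sigma-\Sigma'\|^2+\|\theta-\theta'\|^2\le Cmn^{-3}.
\end{equation}
Let $P$, $P'$ and $Q$ be the laws of $Y$ under $(\theta,\Sigma)$, $(\theta',\Sigma')$ and $(\theta',\Sigma^\circ)$.

A unit consists of the columns of $Y$ in one part of $\pi_0$, in a fixed order. Two free units are in the same class if their rounded matrices, rounded effects and indicators $\eta$ agree. There are $n^{O(K_0^2)}=m^{o(1)}$ classes. We mark shuffled laws with a subscript $s$. Shuffling preserves $Q$ and $\eta$.

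\medskip\noindent{\em Step 3: applying Lemma 3 to $P'$.} Let $U$ consist of $r\ge2$ units in one block, and let $I'$ be their information $I$ computed from $\Sigma'$. Rounding changes $I$ by at most $CrK_0^2n^{-2}$. So (\ref{margin}) gives
\[
nI'\le(1-3\gamma_0)(r-1)\log m,\qquad\gamma_0=\frac{\delta}{4(\lambda+\delta)}.
\]
Under $P'$,
\[
\log\ell_U=nI'+\frac12\sum_{j=1}^n\sum_l\mu_l(\xi_{jl}^2-1),
\]
where the $\xi_{jl}$ are independent standard normals and the $1+\mu_l$ are the eigenvalues of $(\Sigma^\circ_U)^{-1}\Sigma'_U$. We have $|\mu_l|\le C$ and $\sum\mu_l^2\le CI'\le C(r-1)$. Since $n=O(\log m)$, Bernstein's inequality gives
\[
P'\big\{\log\ell_U>(1-2\gamma_0)(r-1)\log m\big\}\le m^{-c'(r-1)}.
\]
A block has at most $K_1^r$ such sets $U$, and $K_1=m^{o(1)}$. A union bound verifies the condition on $E_b$ for some $\gamma\in(0,\gamma_0]$. The same representation gives $\E(\log\ell_b)^2\le Cn^2K_1^2$. Thus $\KL(P'_s\|Q)=o(m)$.

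\medskip\noindent{\em Step 4: returning to $P$.} We use a continuity argument of the kind in Polyanskiy and Wu (2016). The function $f=\log(dP'_s/dQ)$ is invariant under shuffling. Hence
\[
\KL(P_s\|Q)=\KL(P_s\|P'_s)+\KL(P'_s\|Q)+\E_Pf-\E_{P'}f.
\]
By (\ref{round}), the first term is at most $\KL(P\|P')\le Cmn^{-2}$.

The gradient of the log density of a mixture is an average of the gradients for its components. Therefore $\|\nabla f(y)\|\le C(\|y\|+\sqrt m)$. Couple $Y\sim P$ and $Y'\sim P'$ by multiplying one standard normal matrix by $\Sigma^{1/2}$ and by $\Sigma'^{1/2}$ and adding the means. Since $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le C\|\Sigma-\Sigma'\|$, we get $\E\|Y-Y'\|^2\le Cmn^{-2}$. By Cauchy--Schwarz, $|\E_Pf-\E_{P'}f|\le C\sqrt{nm}\sqrt{mn^{-2}}=o(m)$.

All this holds for each fixed $\delta$ and $K_0$. Now let $\delta\to0$ and $K_0\to\infty$ slowly enough with $m$. By (\ref{near}) and Lemma 2, we obtain a construction with $M=m^{o(1)}$ classes and
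\begin{equation}\label{key}
\KL(P_s\|Q)=o(m),\qquad\|\Sigma[\pi_0]-\Sigma^\lambda\|^2=o(m),\qquad\|\Sigma^\circ-\Sigma^\lambda\|^2=o(m).
\end{equation}
A further uniform relabeling of all the genes cannot increase the divergence. Replacing $\theta'$ by $\theta$ in $Q$ changes the log density of each relabeled version by at most $C\|\theta-\theta'\|(\|Z\|+\sqrt m)$, which has mean $o(m)$. This proves the first assertion.

\medskip\noindent{\em Step 5: estimation.} Let $\tilde\Sigma$ be equivariant. Averaging over its randomization and projecting do not increase its risk, so we may assume that it is nonrandomized and symmetric, with operator norm at most $L$. Add one more residual row $X$, and apply (\ref{key}) to the $n+1$ rows. The function
\[
\phi=X^\top\tilde\Sigma(Y)X-\langle\tilde\Sigma(Y),\Sigma^\circ\rangle
\]
is invariant under shuffling, and $\log\E_Qe^{t\phi}\le Ct^2m$ for $0<t\le c$. The variational formula for the divergence gives $t\E_P\phi\le o(m)+Ct^2m$. Since $t$ can be arbitrarily small, $\E\langle\tilde\Sigma,\Sigma-\Sigma^\circ\rangle=\E_P\phi\le o(m)$. By (\ref{key}) the same holds with $\Sigma^\lambda$ in place of $\Sigma^\circ$. As $\langle\Sigma^\lambda,\Sigma-\Sigma^\lambda\rangle=0$,
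\[
\E\|\tilde\Sigma-\Sigma\|^2\ge\|\Sigma-\Sigma^\lambda\|^2-2\E\langle\tilde\Sigma,\Sigma-\Sigma^\lambda\rangle\ge\|\Sigma-\Sigma^\lambda\|^2-o(m).
\]
Theorem 1 shows that $\hat\Sigma$ attains this bound. $\blacksquare$

\subsection{Optimal Power}

We first note a fact about the benchmark. Let $G$ have bounded effects and positive definite matrices, and suppose that $\beta(G,\alpha)>0$. Then $\beta(G,\alpha)$ is approached by {\em strictly feasible} rules, meaning rules with $x<\alpha(x+y)$.

To see this, fix $R$. The product of $\lfdr-\alpha$ and the density of $z$ is a Gaussian convolution of a nonzero signed measure. It is therefore analytic and not identically zero, so $\lfdr\ne\alpha$ almost surely. As $\beta>0$, we must have $\lfdr<\alpha$ with positive probability. Now mix an optimal rule with a small amount of $1\{\lfdr<\alpha\}$.

\head{PROOF of Theorem 3.} Each row of $\Sigma^\lambda$ has at most $16L^2d^2$ entries larger than $1/(4d)$ in absolute value. Thus the neighborhoods $N(i)$ have bounded size, and each gene can belong to only boundedly many of them. For a bounded Lipschitz function $g$, the average of $g(\Sigma_{N(i)},\theta_{N(i)},Z_{N(i)})$ over $i$ therefore has variance $O(1/m)$. This follows from the Gaussian Poincar\'e inequality and the independence of the thresholds and orderings.

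Fix $\epsilon<1/(4d)$. By Theorem 1, for all but $o_P(m)$ genes $i$, the matrices $\hat\Sigma$ and $\Sigma^\lambda$ agree entrywise to within $\epsilon$ in all the rows that could belong to $N(i)$. For such a gene $\hat N(i)=N(i)$, unless $\tau_i$ is within $\epsilon$ of one of boundedly many values. That has probability $O(\epsilon)$. Also $T_j-Z_j\to0$ in probability, uniformly in $j$. Hence the empirical law of $(v_i,\theta_i)$ converges in probability to the law of $((R,z),\vartheta_1)$ under $G_d$.

By step 2 of the procedure, the law of $(R,z)$ under $\hat G$ converges to its law under $G_d$. This makes the laws $\hat G$ tight. The law of $(R,z)$ determines that of $(R,\vartheta)$, since Gaussian characteristic functions do not vanish. Thus $\hat G\to G_d$ weakly, in probability. So the empirical averages of $\psi$ and $\psi\chi$, and their expectations under $\hat G$, converge to their expectations under $G_d$, uniformly over $\Lambda$-Lipschitz rules.

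Since $\chi=1$ for null genes,
\begin{align*}
(\FP+\TP)/m&=\E_{\hat G}\hat\psi+o_P(1),\\
\FP/m&\le\E_{\hat G}\hat\psi\chi+o_P(1).
\end{align*}
The two constraints in step 3 now give $\FDP\le\alpha+o_P(1)$. Subtracting gives $\TP/m\ge\E_{\hat G}\hat\psi(1-\chi)-o_P(1)$.

Finally, if $\beta(G_d,\alpha)>0$, take a strictly feasible rule whose value is close to $\beta(G_d,\alpha)$, and approximate it in $L^1$ by a Lipschitz rule. As $\Lambda\to\infty$, $\chi$ decreases to $1\{\vartheta_1=0\}$. So for large $\Lambda$ this rule is allowed in step 3 with probability tending to one, and its objective is close to $\beta(G_d,\alpha)$. $\blacksquare$

\head{PROOF of Theorem 4.} Fix $u(0),u(1)\in[-1,1]$. Let $W=u(0)\FP+u(1)\TP$, and let $V$ be the maximum of $u(0)x+u(1)y$ over $\cR(G)$. We show that for every $\epsilon>0$ the event
\[
{\cal A}=\{W>m(V+5\epsilon)\}
\]
has probability tending to zero. Since $\cR(G)$ is convex and compact, a finite net of directions $u$ then gives the first assertion.

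Choose $k$ so that records of size greater than $k$ have $G$-probability less than $\epsilon$. We use the construction leading to (\ref{key}). Choose the offset of its grid so that, under the coupling in (A4), the probability that the two matrices have size at most $k$ and are rounded differently tends to zero. This holds on average over a uniform offset, so it holds for some offset.

\medskip\noindent{\em Step 1: small clusters are units.} Let $S$ be a cluster with $|S|\le k\le K_0/2$ that is not a part of $\pi_0$. If $\pi_0$ splits $S$, the split has $\lambda I\ge1$ by Lemma 1(i). Otherwise $S$ is a proper subset of a part $A$. Splitting off $S$ would raise $\sum w$ by at least $1/2$, so $(\lambda+\delta)I(\{S,A\setminus S\})\ge1/2$. In both cases (\ref{frob}) shows that the rows in $S$ contribute at least $c$ to $\|\Sigma[\pi_0]-\Sigma^\lambda\|^2$. By (\ref{key}) there are only $o(m)$ such clusters.

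Let $\cS$ be the family of clusters of size at most $k$ that are parts of $\pi_0$. They are free, and they cover all but $2\epsilon m$ genes.

\medskip\noindent{\em Step 2: an exponential bound under $Q$.} We compare with an independent prior, as is usual in compound decision theory (Hannan and Robbins 1955). Define $Q^*$ from $Q$ as follows. Independently for each cluster in $\cS$, replace its rounded parameters and indicators by those of a uniformly chosen member of $\cS$ of the same size, listed in random order.

With probability at least $(m+1)^{-M}$, each class is drawn exactly as often as it occurs in $\cS$ (Cover and Thomas 2006, Theorem 11.1.4). On that event the model is a relabeling of $Q$. Equivariance gives
\[
Q({\cal A})\le(m+1)^MQ^*({\cal A})=e^{o(m)}Q^*({\cal A}).
\]

Under $Q^*$, condition on the data and on the matrices drawn. The indicators in different clusters of $\cS$ remain independent. For a gene $i$ in such a cluster, the conditional mean $e_i$ of $u(\eta_i)$ depends only on that cluster's matrix and its entries of $Z$. Apply Hoeffding's inequality over clusters, first conditionally to the payoff $W$ and then to $\sum(e_i)_+$. With probability at least $1-2e^{-c'm}$,
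\[
W\le\E\sum_i(e_i)_++4\epsilon m,
\]
where the sum is over the genes covered by $\cS$.

The quantity $m^{-1}\E\sum(e_i)_+$ is the best expected payoff of a rule applied to the rounded cluster record of a random gene, counting only genes covered by $\cS$. Compare this record with its partner from $G$. Outside an event of probability $o(1)$, the gene is covered exactly when the partner has size at most $k$. In that case the two have the same rounded matrix and the same indicators, and their laws of $z$ are within $o(1)$ in total variation. A rule that uses only the rounded matrix is also a rule for $G$. So the quantity is at most $V+o(1)$. It follows that $Q({\cal A})\le e^{-c'm}$ for some $c'>0$.

\medskip\noindent{\em Step 3: transfer to $P$.} By equivariance, data processing and (\ref{key}),
\[
P({\cal A})=P_s({\cal A})\le\frac{\KL(P_s\|Q)+\log2}{\log\{1/Q({\cal A})\}}\longrightarrow0.
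\]

It remains to show that the bound is approached. By (\ref{conn}), once $d$ is large, $N(i)$ is the whole cluster of $i$ whenever that cluster has at most $k$ genes. Hence $G_d\to G$ in total variation. A strictly feasible rule for $G$ is then feasible for $G_d$ when $d$ is large, so $\liminf_d\beta(G_d,\alpha)\ge\beta(G,\alpha)$. Apply Theorem 3. $\blacksquare$

\head{PROOF of the Corollary.} In case (a), assumption (A4) holds with $G=G_0$, and Theorem 4 applies.

In case (b), the law of large numbers shows that under $G_d$ the effects are i.i.d.\ from $G_0$ and independent of $R$. Let $\varrho$ be the first column of $R$ without its first entry. By Lemma 1(i) and (\ref{frob}), the row of $\Sigma^\lambda$ for a non-isolated gene has off-diagonal squared norm at least $c$. By (A2) with $K=d$, the squares of the entries of size at most $1/d$ sum to at most $m(d^{-1}+Ld^{-a})$. So $G_d(\varrho\ne0)>0$ for large $d$.

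Let $\psi_0(z_1)$ attain $\beta(G_0,\alpha)$, and suppose that it is also optimal for $G_d$. Strict feasibility gives a Lagrange multiplier. Hence there is a $t$ such that, almost everywhere, $\lfdr(R,z)\le t$ where $\psi_0>0$ and $\lfdr(R,z)\ge t$ where $\psi_0<1$. The assumptions on $\alpha$ and $\beta(G_0,\alpha)$ imply that both sets of $z_1$ have positive measure. Their essential closures cover the line, so they share a point $z^*$. By continuity, for almost every $R$ we have $\lfdr(R,z)=t$ whenever $z_1=z^*$.

Thus, given $R$ and $z_1=z^*$, the other coordinates of $z$ are independent of the event $\{\vartheta_1=0\}$. These coordinates equal $\varrho(z^*-\vartheta_1)+\zeta$, with $\zeta$ independent of $(\vartheta_1,z_1)$. Comparing means and covariances shows that $\varrho\vartheta_1$ has zero mean and zero covariance given $\vartheta_1\ne0$. This forces $\varrho=0$ almost surely, a contradiction. $\blacksquare$

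\section{Other issues}

The estimator examines all sets of at most $\lceil\sqrt{\log n}\,\rceil$ genes, which takes slightly more than polynomial time. If $\Sigma$ is block diagonal with blocks of at most $k$ genes, the proof of Theorem 1 works with sets of at most $k$ genes, and the time is $m^{k+O(1)}$. The procedure is meant to show what is attainable. The convergence may be slow, and we make no claim about its performance at present sample sizes.

Theorem 3 implies that the false discovery rate is at most $\alpha+o(1)$. If only that expectation is constrained, a procedure can sometimes gain by randomizing between different levels (Nie and Wu 2023). The first assertion of Theorem 4 covers such procedures too, since it confines all of them to $\cR(G)$.

When a positive fraction of the genes lie in clusters of growing size, Theorems 1--3 and part (b) of the Corollary still hold, but we have not determined the exact optimal power. Assumption (A1) excludes strong global factors and equicorrelated groups of growing size. Assumption (A2) excludes expander-like networks. The results here make no claim about those cases.

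\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Anderson, T. W. (2003). {\em An Introduction to Multivariate Statistical Analysis}, 3rd edn. Wiley.
\item Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. {\em Ann. Statist.} 36, 2577--2604.
\item Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. {\em Ann. Statist.} 40, 2389--2420.
\item Chan, C., Al-Bashabsheh, A., Ebrahimi, J., Kaced, T. and Liu, T. (2015). Multivariate mutual information inspired by secret-key agreement. {\em Proc. IEEE} 103, 1883--1913.
\item Chan, C., Al-Bashabsheh, A., Zhou, Q., Kaced, T. and Liu, T. (2016). Info-clustering: a mathematical theory for data clustering. {\em IEEE Trans. Mol. Biol. Multi-Scale Commun.} 2, 64--91.
\item Cover, T. M. and Thomas, J. A. (2006). {\em Elements of Information Theory}, 2nd edn. Wiley.
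\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. {\em Ann. Math. Statist.} 26, 37--51.
\item Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. {\em J. R. Statist. Soc.} B 83, 133--155.
\item Karmakar, R., Heller, R. and Rosset, S. (2022). Inference with approximate local false discovery rates. arXiv:2212.08856.
\item Narayanan, H. (1991). The principal lattice of partitions of a submodular function. {\em Linear Algebra Appl.} 144, 179--216.
\item Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. Preprint.
\item Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. {\em IEEE Trans. Inform. Theory} 62, 3992--4002.
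\item Sun, W. and Cai, T. T. (2009). Large-scale multiple testing under dependence. {\em J. R. Statist. Soc.} B 71, 393--424.
\item Tibshirani, R. and Wasserman, L. (2006). Correlation-sharing for detection of differential gene expression. arXiv preprint, August 2006.
\item Wang, R. and Hu, J. (2026). Shared information governs multi-view planted matching. arXiv:2611.32892.
\item Wee, T. L. H., Yang, K. Y., Fan, Z. and Mao, C. (2026). Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026.
\item Wyner, A. D. (1975). The common information of two dependent random variables. {\em IEEE Trans. Inform. Theory} 21, 163--179.
\item Xie, J., Cai, T. T., Maris, J. and Li, H. (2011). Optimal false discovery rate control for dependent data. {\em Stat. Interface} 4, 417--430.
\end{list}

\end{document}
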